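# ON THE SPACES IN WHICH THE GOLSHTEIN–MOVSHOVICH–TUY MINIMAX THEOREM HOLDS

Claude

*Autonomous unpublished manuscript*

**0.** The problem treated below arises from the last section of Tuy's paper [17]. All linear topological spaces are real and Hausdorff.

Let $C$ and $D$ be non-empty closed convex subsets of such spaces $X$ and $Y$, let $F$ be a real function on $C\times D$, and put $f_D(x)=\sup_{y\in D}F(x,y)$. Suppose that

(i) the set $C^*$ of minimum points of $f_D$ is non-empty and compact;

(ii) $F$ is quasiconvex in $x$ and quasiconcave in $y$;

(iii) $F$ is lower semi-continuous in $x$ and upper semi-continuous in $y$.

For which $X$ and $C$ does it follow that

$$\inf_{x\in C}\sup_{y\in D}F(x,y)=\sup_{y\in D}\inf_{x\in C}F(x,y)\,?\tag{0.1}$$

We say that $C$ has *property* (T) if it follows for all $Y$, $D$ and $F$. A space $X$ has (T) if $C=X$ has it.

Extending a theorem of Golshtein and Movshovich, Tuy proved that $C$ has (T) when $X$ is finite-dimensional ([17], Corollary 3.1). His proof rests on local compactness. Sufficient conditions involving weak local compactness are known in convex programming [6]. The existence of a saddle value for an individual function has also been characterized by directions of recession [1]. Our aim is to find how far the hypothesis on the space can be relaxed.

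Theorem 1 gives a criterion for (T) in metrizable spaces. Theorem 2 shows that, in an arbitrary locally convex space, the sets with (T) are exactly the weakly locally compact ones. Consequently, Tuy's result fails in every infinite-dimensional locally convex space, and in every complete metrizable space containing a basic sequence.

Theorem 3, the main result, concerns the spaces that remain. To every "thin" bounded closed absolutely convex set $S\subset c_0$ it assigns a quasi-Banach space without basic sequences, which contains a copy of $S$ and has (T) if and only if $S$ is weakly compact. It has three consequences:

- Tuy's result holds unchanged in some infinite-dimensional quasi-Banach spaces, even in ones containing bounded closed convex sets that are nowhere locally compact.
- The absence of basic sequences is not sufficient for (T).
- No separable complete metrizable space with (T) contains copies of all the others.

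The first infinite-dimensional quasi-Banach space without basic sequences was found by Kalton [8], as an extension of $\ell_1$ by a line. We need a vector-valued version of his theorem. This is Theorem 4, which we deduce directly from the distortion theorem of Odell and Schlumprecht [13].

**1.** For a non-empty closed convex set $K$ let $\operatorname{rec}K=\{v: K+v\subset K\}$. This is a closed convex cone, and for nets we have

$$x_i\in K,\quad 0\le t_i\to0,\quad t_ix_i\to v\quad\Longrightarrow\quad v\in\operatorname{rec}K,\tag{1.1}$$

because $(1-t_i)x+t_ix_i\to x+v$ for every $x\in K$. Hence $\operatorname{rec}K$ increases with $K$, and it equals $\{0\}$ exactly when $K$ contains no half-line. In that case we call $K$ *rayless*.

THEOREM 1. *Assume that $X$ is metrizable. For a non-empty closed convex set $C\subset X$ the following are equivalent:*

(1) *$C$ has* (T);

(2) *every decreasing sequence of non-empty closed convex rayless subsets of $C$ has a common point;*

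(3) *for every downward directed family $\mathcal L$ of non-empty closed convex subsets of $C$, either $\bigcap_{L\in\mathcal L} L\ne\emptyset$ or $\bigcap_{L\in\mathcal L}\operatorname{rec}L\neq\{0\}$.*

Condition (3) is classical in finite dimensions ([15], §21). Condition (2) is a sequential form of the convex compactness studied in [18]. We begin with a standard recession argument.

LEMMA 1.1. *In any linear topological space,* (3) *implies* (1).

Proof. Let $\alpha$ and $\beta$ be the left and right sides of (0.1), and suppose that $\beta<\gamma<\alpha$. For a finite non-empty $Q\subset D$ put

$$L_Q=\{x\in C: F(x,y)\le\gamma\text{ for all }y\in Q\}.$$

Sion's theorem ([16]; [17], Corollary 2.2) says that (ii) and (iii) imply (0.1) when $D$ is compact. Applied to $C\times\operatorname{conv}Q$, it shows that $L_Q\ne\emptyset$. Since $\gamma<\alpha$, the sets $L_Q$ have no common point, so their recession cones share some $v\ne0$. Translation by $v$ then maps each set $\{x\in C:F(x,y)\le\alpha\}$ into itself. The same holds for their intersection $C^*$, contrary to (i). ∎

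Proof of Theorem 1. (1)⇒(2). We may assume that $0\in C$. Let $(L_n)$ violate (2), and put $K_n=\overline{\operatorname{conv}}(\{0\}\cup L_n)$. A point $x\in\bigcap K_n$ is the limit of a sequence $t_nx_n$ with $x_n\in L_n$ and $t_n\in[0,1]$. Along a subsequence, $t_n\to t$. If $t>0$, then $x/t\in\bigcap L_n$, which is impossible. So $t=0$, and $x=0$ by (1.1). Thus $\bigcap K_n=\{0\}$.

Take $D=[1,\infty)$ and, for $n\le y<n+1$, define

$$F(x,y)=\begin{cases}-1,&x\in L_n,\\ 0,&x\in K_n\setminus L_n,\\ 1,&x\in C\setminus K_n.\end{cases}$$

The sublevel sets in $x$ are closed and convex, and $F$ is non-decreasing and right-continuous in $y$. So (ii) and (iii) hold. Moreover, $f_D(0)=0$ and $f_D=1$ elsewhere, while the right side of (0.1) is $-1$.

(2)⇒(3). Let $\mathcal L$ violate (3), and fix a metric on $X$. Construct inductively an increasing sequence of countable $\mathbb Q$-linear subspaces $G_n\subset X$ and an increasing sequence of countable directed families $\mathcal L_n\subset\mathcal L$ such that:

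- every ball with centre in $G_n$ and rational radius which misses some $L\in\mathcal L$ misses some $L\in\mathcal L_n$;
- the same holds for the cones $\operatorname{rec}L$ in place of the sets $L$;
- $G_{n+1}$ meets every member of $\mathcal L_n$.

Let $G$ be the closure of $\bigcup G_n$, and let $(L_n)$ be a decreasing cofinal sequence in $\bigcup\mathcal L_n$. Then

$$G\cap\bigcap L_n=\emptyset,\qquad G\cap\bigcap\operatorname{rec}L_n=\{0\}.$$

Choose $x_n\in G\cap L_n$ and put $M_n=\overline{\operatorname{conv}}\{x_m:m\ge n\}\subset G\cap L_n$. These sets have no common point. Also $M_1\subset Q_n+M_n$, where $Q_n=\operatorname{conv}\{x_i-x_n:i\le n\}$ is compact. By (1.1),

$$\operatorname{rec}M_1\subset\operatorname{rec}M_n\subset G\cap\operatorname{rec}L_n$$

for all $n$. So $M_1$ is rayless and (2) fails. Lemma 1.1 supplies the remaining implication. ∎

COROLLARY 1.1. *If a metrizable space has* (T), *then so do all its non-empty closed convex subsets.*

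**2.** In locally convex spaces there is a more explicit answer, which requires neither metrizability nor completeness.

THEOREM 2. *Assume that $X$ is locally convex. A non-empty closed convex set $C\subset X$ has* (T) *if and only if it is locally compact in the weak topology. When it is not,* (0.1) *fails for a function $F$ which is affine and continuous in each variable and for which $C^*$ is a single point.*

The "if" part is a familiar use of local compactness (compare [4], [6], [17]). The converse depends on the next lemma. We write $X'$ for the dual of $X$, and $p_B(x)=\sum_{g\in B}|g(x)|$ for finite $B\subset X'$.

LEMMA 2.1. *Suppose that $0\in C$ has no weakly compact weak neighbourhood in $C$. Then there are $h\in X'$ and $H\subset X'$ such that*

(a) *if $g(x)\le0$ for all $g\in H$, then $x=0$;*

(b) *for every finite $H_0\subset H$ there is an $x\in C$ with $h(x)\ge1$ and $g(x)\le0$ for all $g\in H_0$.*

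Proof. For $A\subset X'$ let $J(A)$ be the linear space of those $g\in X'$ which satisfy $|g|\le c(1+p_B)$ on $C$ for some $c$ and some finite $B\subset A$. Clearly $A\subset J(A)=J(J(A))$.

Suppose first that $J(B)=X'$ for a finite $B$. Then $N=\{x\in C:p_B(x)\le1\}$ is weakly bounded and weakly closed, but not weakly compact. By Tychonoff's theorem, some linear functional $z$ on $X'$ lies in the pointwise closure of $N$ and is not given by a point of $X$. Choose $h$ with $z(h)=2$, and let $H=\{g:z(g)<0\}$. Approximating $z$ by points of $N$ gives (b). A point $x$ as in (a) satisfies $g(x)\le h(x)$ for all $g\in\ker z$, so it annihilates $\ker z$. It is therefore a multiple of $z$, and hence zero.

In the remaining case choose a set $A$ of least cardinality $\kappa$ with $J(A)=X'$. Then $\kappa$ is infinite. Write $A=\{g_\xi:\xi<\kappa\}$ and $J_\xi=J(\{g_\eta:\eta<\xi\})$. The spaces $J_\xi$ are proper and their union is $X'$. Hence $\Xi=\{\xi:g_\xi\notin J_\xi\}$ is cofinal in $\kappa$.

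If $\xi\in\Xi$ and $B\subset J_\xi$ is finite, then $g_\xi$ is unbounded on $\{x\in C:p_B(x)\le1\}$. Indeed, this set contains $x/(1+p_B(x))$ for every $x\in C$. These sets are directed downwards as $B$ varies. After changing the sign of $g_\xi$ if necessary, we may therefore assume that it is unbounded above on all of them. Put

$$h=g_{\min\Xi},\qquad H=\{g-g_\xi:\ \xi\in\Xi,\ g\in J_\xi\}.$$

A point as in (a) annihilates every $J_\xi$, so it is zero.

To prove (b), take indices $\min\Xi=\xi_1<\dots<\xi_r$ in $\Xi$ and finite sets $B_i\subset J_{\xi_i}$. Choose $x_1,\dots,x_r\in C$ successively so that

$$|g(x_i)|\le1\quad\text{for }g\in B_1\cup\dots\cup B_i\cup\{g_{\xi_1},\dots,g_{\xi_{i-1}}\},$$

$$g_{\xi_i}(x_i)\ge2r+\sum_{j<i}\big(|g_{\xi_i}(x_j)|+p_{B_i}(x_j)\big).$$

For $s=x_1+\dots+x_r$ and $g\in B_i$ we get

$$g(s)\le r+\sum_{j<i}p_{B_i}(x_j)\le g_{\xi_i}(s).$$

Also $h(s)\ge r$. Thus $x=s/r$ is the required point. ∎

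Proof of Theorem 2. Let $C$ be weakly locally compact. We may assume that $0\in C$ and that $N=\{x\in C:p_B(x)\le1\}$ is weakly compact. We check condition (3) of Theorem 1, so that Lemma 1.1 applies. Choose $x_L\in L$ for each $L\in\mathcal L$. If $p_B(x_L)$ does not tend to infinity, a subnet lies in a multiple of $N$, and its weak cluster points belong to every $L$. Otherwise $x_L/p_B(x_L)$ has a weak cluster point $v$ with $p_B(v)=1$. By (1.1), applied in the weak topology, $v$ belongs to every $\operatorname{rec}L$.

If $C$ is not weakly locally compact, translate it so that Lemma 2.1 applies. Let $Y$ be the space of finitely supported real families $(y_g)_{g\in H}$, with the weakest topology making all linear functionals continuous. Let $D$ be its non-negative cone, and put

$$F(x,y)=-h(x)+\sum_{g\in H}y_g\,g(x).$$

By (a), $f_D(0)=0$ and $f_D=+\infty$ elsewhere. By (b), the right side of (0.1) is at most $-1$. ∎

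COROLLARY 2.1. *A space whose dual separates points has* (T) *if and only if it is finite-dimensional. A complete metrizable space with* (T) *contains no basic sequence.*

For the first assertion, use Tuy's result in finite dimensions, and otherwise the function of Theorem 2 for the weak topology. The second follows from Corollary 1.1, since the coefficient functionals separate the points of the closed span of a basic sequence.

**3.** We now come to the examples. Let $U$ be the closed unit ball of $c_0$. Following Neidinger [12], call an absolutely convex set $S\subset c_0$ *thin* if there is no closed infinite-dimensional subspace $E\subset c_0$ such that

$$(\forall\varepsilon>0)\ (\exists\lambda>0)\quad U\cap E\subset\lambda S+\varepsilon U.$$

THEOREM 3. *Assume that $S\subset c_0$ is non-empty, bounded, closed, absolutely convex and thin. Then there is a separable quasi-Banach space $X_S$ such that*

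(1) *$X_S$ contains no basic sequence;*

(2) *a linear map $j:\operatorname{span}S\to X_S$ carries $S$, with its norm topology, homeomorphically onto a bounded closed set;*

(3) *$X_S$ has* (T) *if and only if $S$ is weakly compact.*

We use four classical facts about Banach spaces (see [3] and [5], V.6.2).

- *Grothendieck.* A set which, for every $\varepsilon>0$, lies within distance $\varepsilon$ of a weakly compact set is relatively weakly compact.
- *Šmulian.* A bounded closed convex set is weakly compact if and only if every decreasing sequence of its non-empty closed convex subsets has a common point.
- *Bessaga–Pełczyński.* A bounded sequence in $c_0$ which tends to zero coordinatewise, but not in norm, has a subsequence equivalent to the unit vector basis.
- *Rosenthal.* Given uniformly bounded positive measures $\mu_i$ on $\mathbb N$, disjoint sets $I_i$ and $\varepsilon>0$, one can pass to a subsequence on which $\mu_i(\bigcup_{l\ne i}I_l)<\varepsilon$ for all $i$.

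By the Aoki–Rolewicz theorem [9], every quasi-norm is equivalent to a $p$-norm for some $0<p\le1$, that is, to one whose $p$-th power is subadditive. We use $p$-norms in this section.

The first step is the interpolation of [2], taken with an $\ell_1$-sum (compare [12]). For $k\ge1$ let $E_k$ be $c_0$ with the equivalent norm $\|\cdot\|_k$ given by the gauge of $2^kS+2^{-k}U$. Let $W$ be the $\ell_1$-sum of the $E_k$, and let $Z\subset W$ be the closed subspace of constant sequences. Define $\iota:Z\to c_0$ by $\iota(s,s,\dots)=s$. Then

$$\iota\{z\in Z:\|z\|<1\}\subset2^kS+2^{-k}U\quad\text{for every }k.\tag{3.1}$$

Theorem 4, proved independently in Section 4, provides a separable quasi-Banach space $V$ and a continuous open linear surjection $q:V\to W$ with the following properties.

(V1) The kernel of $q$ is a line $\mathbb Re$.

(V2) There are uniformly bounded linear maps $\sigma_k:E_k\to V$ such that $q\sigma_k$ is the inclusion of the $k$-th summand.

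(V3) If $E\subset V$ is a subspace and $q(E)$ contains unit vectors tending to zero in each summand, then $q|_E$ is not an isomorphism onto its image.

We define $X_S=q^{-1}(Z)$.

LEMMA 3.1. *Let $K\subset X_S$ be closed and convex, with $0\in K$ and $\pm e\notin\operatorname{rec}K$. Then $\|x\|\le c(1+\|qx\|)$ on $K$ for some $c$. Every sequence $x_n\in K$ for which $qx_n$ converges has a convergent subsequence.*

Proof. Since $q$ is open and has one-dimensional kernel, every bounded sequence with convergent image has a convergent subsequence. So only the inequality needs proof. If it fails, there are $x_n\in K$ with $\|x_n\|\to\infty$ and $\|qx_n\|/\|x_n\|\to0$. A subsequence of $x_n/\|x_n\|$ then converges to a non-zero multiple of $e$, contrary to (1.1). ∎

LEMMA 3.2. *Every closed infinite-dimensional subspace of $X_S$ contains $e$. In particular, $X_S$ has no basic sequence.*

Proof. If such a subspace $E$ omits $e$, then $q|_E$ is an isomorphism onto its image, by Lemma 3.1 and homogeneity. By (3.1) and thinness, $\iota$ is not bounded below on $q(E)$. This contradicts (V3). Finally, the closed spans of the tails of a basic sequence would have no common non-zero vector. ∎

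LEMMA 3.3. *If $G\subset X_S$ is bounded and convex, then*

$$\lim_{n\to\infty}\ \sup_{z\in q(G)}\ \sum_{k>n}\|\iota z\|_k=0.$$

*Consequently,*

(a) *if $z_i\in q(G)$ and $\|\iota z_i\|_\infty\to0$, then $\|z_i\|\to0$;*

(b) *if $S$ is weakly compact, then $q(G)$ is relatively weakly compact.*

Proof. If the limit is not zero, there are $\varepsilon>0$, points $x_i\in G$ and disjoint finite sets $I_i$ such that the measures $\mu_i(I)=\sum_{k\in I}\|\iota qx_i\|_k$ satisfy $\mu_i(I_i)\ge2\varepsilon$. By Rosenthal's lemma we may assume that $\mu_i(\bigcup_{l\neq i}I_l)<\varepsilon$. Then

$$\Big\|\sum a_i\,qx_i\Big\|\ge\varepsilon\sum|a_i|$$

for all finite real sequences $(a_i)$. Since $G$ is bounded and convex, separating the positive and negative coefficients gives $\|\sum a_ix_i\|\le c\sum|a_i|$. So $(x_i)$ is equivalent to the basis of $\ell_1$, contrary to Lemma 3.2.

Assertion (a) follows at once. If $S$ is weakly compact, then $\iota$ is a weakly compact operator, by (3.1) and Grothendieck's lemma. The projection of $q(G)$ on any finite number of summands is therefore relatively weakly compact. A second use of that lemma gives (b). ∎

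Proof of Theorem 3. Part (1) is Lemma 3.2.

For (2) put $j(s)=\sum_k\sigma_k(s)$. For $s\in S-S=2S$ the series converges, and

$$\|j(s)\|^p\le c\sum_k\min\{2^{1-k},\,2^k\|s\|_\infty\}^p.$$

Hence $j$ is bounded and uniformly continuous on $S$. Since $\iota qj$ is the identity and $S$ is closed, $j|_S$ is a homeomorphism with closed image.

If $X_S$ has (T), then condition (2) of Theorem 1 applies to subsets of $j(S)$. By Šmulian's theorem, $S$ is weakly compact.

Conversely, let $S$ be weakly compact, and let $K\subset X_S$ be closed, convex and rayless, with $0\in K$. By Lemma 3.1, $q$ maps closed subsets of $K$ onto closed sets. Moreover, $q(K)$ is rayless. Indeed, if $x_n\in K$ and $qx_n=nv$, then a subsequence of $x_n/n\in K$ converges. Its limit is zero by (1.1), so $v=0$.

We claim that $q(K)$ is bounded. Suppose instead that $z_n\in q(K)$ and $\|z_n\|\ge2^n$, and put $w_n=z_n/\|z_n\|$. The set $G=\{x\in K:\|qx\|\le1\}$ is bounded and convex, and $w_n\in q(G)$. By (1.1), every weak cluster point of $(w_n)$ lies in $\operatorname{rec}q(K)=\{0\}$. So $w_n\to0$ weakly, by Lemma 3.3(b). By Lemma 3.3(a), $\iota w_n$ does not tend to zero in norm. Passing to a subsequence, we may assume that $(\iota w_n)$ is equivalent to the basis of $c_0$.

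The sums $s_n=w_1+\dots+w_n$ belong to $q(K)$, because $\sum 1/\|z_n\|\le1$, and $(\iota s_n)$ is bounded. If $(s_n)$ were unbounded, a subsequence of $s_n/\|s_n\|$ would contradict Lemma 3.3(a). So $(s_n)$ is bounded, and $(\iota s_n)$ is relatively weakly compact. This is false for the partial sums of the basis of $c_0$, and the claim follows.

Thus $K$ is bounded, and $q(K)$ is weakly compact by Lemma 3.3(b). Let $(K_n)$ be a decreasing sequence of non-empty closed convex subsets of $K$. The closed convex sets $q(K_n)$ have a common point $z$. The sets $K_n\cap q^{-1}(z)$ are non-empty, compact and decreasing, so $\bigcap K_n\neq\emptyset$. Theorem 1 now gives (T). ∎

COROLLARY 3.1. *A non-empty bounded closed convex subset of $c_0$ is affinely homeomorphic to a closed convex subset of a quasi-Banach space with* (T) *if and only if it is weakly compact. In particular, some separable quasi-Banach space with* (T) *contains a bounded closed convex set which is nowhere locally compact.*

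Proof. Necessity follows from Theorem 1 and Šmulian's theorem. For sufficiency, let $S$ be the closed absolutely convex hull of the set, which is again weakly compact. It is thin by Grothendieck's lemma, since $c_0$ has no infinite-dimensional reflexive subspace. So Theorem 3 applies.

For the last assertion take the unit ball of $\ell_2$, regarded as a subset of $c_0$. Every neighbourhood in it of a point $s$ contains, for small $t>0$, the sequence $(1-t)s+te_n$, where $e_n$ are the unit vectors. This sequence has no convergent subsequence. ∎

COROLLARY 3.2. *Some separable quasi-Banach space without basic sequences fails* (T).

Proof. Let $S=\{s\in c_0:\sum_n|s(n)-s(n+1)|\le1\}$. It is bounded, closed and absolutely convex. It contains all the sums $e_1+\dots+e_n$, so it is not weakly compact.

It remains to check that $S$ is thin. An infinite-dimensional subspace $E$ contains unit vectors tending to zero coordinatewise. Half the sum of $N$ of them, chosen sufficiently far apart, is a vector of $U\cap E$ whose coordinates pass $N$ times from modulus at least $2/5$ to modulus at most $1/10$. Every vector within $1/10$ of it has variation at least $N/10$. Since $N$ is arbitrary, $S$ is thin. ∎

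COROLLARY 3.3. *For every separable complete metrizable space $X$ with* (T) *there is a separable quasi-Banach space with* (T) *which is not isomorphic to a subspace of $X$.*

Proof. Index the coordinates of $c_0$ by the finite sequences of natural numbers. Let $\chi_t$ be the indicator of the set of initial segments of $t$. For a non-empty tree $\tau$ of such sequences, let $R_\tau$ be the set of rational absolutely convex combinations of the $\chi_t$ with $t\in\tau$, and let $S_\tau$ be its closure.

If $\tau$ has an infinite branch, then $S_\tau$ is not weakly compact. If it has none, then $\{\chi_t:t\in\tau\}$ is closed under coordinatewise limits and hence weakly compact. By Krein's theorem on closed convex hulls, so is $S_\tau$.

Let $\mathcal A$ be the set of trees $\tau$ for which some linear map $l$ from the finitely supported vectors into $X$ has the following property: for sequences $s_n\in R_\tau$, we have $s_n\to0$ if and only if $l(s_n)\to0$. Written with $\varepsilon$ and $\delta$, this is a Borel condition on $\tau$ and on the values of $l$ at the unit vectors. So $\mathcal A$ is analytic.

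If $\tau\in\mathcal A$, then $l$ is a uniform isomorphism on $R_\tau$, because $R_\tau-R_\tau\subset2R_\tau$. It extends to an affine homeomorphism of $S_\tau$ onto a closed rayless subset of $X$. By Theorem 1 and Šmulian's theorem, $\tau$ has no infinite branch.

The set of trees without infinite branches is not analytic ([10], §27). So one of them, say $\tau$, lies outside $\mathcal A$. The space $X_{S_\tau}$ has (T), and by Theorem 3(2) it does not embed in $X$. ∎

The proofs of Lemmas 3.1 and 3.3 also apply to Kalton's space [8], with $\ell_1$ in place of $Z$. There they show that rayless closed convex sets are compact. That space therefore has (T), but it cannot serve as the example in Corollary 3.1 or 3.2.

**4.** It remains to construct $V$.

THEOREM 4. *Assume that $W$ is the $\ell_1$-sum of non-zero separable Banach spaces $E_1,E_2,\dots$ Then there are a separable quasi-Banach space $V$ and a continuous open linear surjection $q:V\to W$ satisfying* (V1)–(V3).

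The case $E_k=\mathbb R$ is essentially Kalton's theorem [8]. The passage from an almost additive functional to a space is that of Ribe [14] and Kalton (see [9]). Our functional uses a coding, an idea which comes from [11] and [7]: the type of each vector in a sequence records a functional norming its predecessor.

We use the following result, established by Odell and Schlumprecht [13] in their proof that $\ell_2$ is arbitrarily distortable.

(OS) *There are subsets $\Gamma_1,\Gamma_2,\dots$ of the unit sphere of $\ell_2$ and numbers $\varepsilon_i\downarrow0$ such that each $\Gamma_j$ is at distance zero from every infinite-dimensional subspace, and $\sum_k|\xi_k\eta_k|\le\varepsilon_i$ whenever $\xi\in\Gamma_i$, $\eta\in\Gamma_j$ and $i<j$.*

Let $P$ be the set of finitely supported probability vectors on $\mathbb N$. A *field* $\omega$ assigns to each $u\in P$ and each $k$ with $u_k>0$ an element $\omega_k(u)$ of a fixed normed space. We call it *$c$-slow* if

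$$\sum_k\min(u_k,v_k)\,\|\omega_k(u)-\omega_k(v)\|\le c\qquad(u,v\in P).$$

Here and below, terms of weight zero are omitted.

Let $W_0$ be the space of finitely supported vectors $x=(x_k)\in W$. Put $|x|=(\|x_k\|)_k$, and regard each $x_k$ as an element of $W$. A field with values in the dual $W'$ defines a homogeneous functional on $W_0$ by

$$\Omega_\omega(x)=\sum_k\big\langle\omega_k(|x|/\|x\|),\,x_k\big\rangle,\qquad\Omega_\omega(0)=0.$$

If $\omega$ is $c$-slow and $|x|\le v\in P$, then $|\Omega_\omega(x)-\sum_k\langle\omega_k(v),x_k\rangle|\le c$. Normalizing and taking $v=\sum|x^i|$, we obtain

$$\Big|\Omega_\omega\Big(\sum_{i=1}^nx^i\Big)-\sum_{i=1}^n\Omega_\omega(x^i)\Big|\le(n+1)c\sum_{i=1}^n\|x^i\|.\tag{4.1}$$

For unit vectors $z^1,\dots,z^n\in W_0$ we write

$$\Delta_\omega(z^1,\dots,z^n)=\Omega_\omega\Big(\frac1n\sum z^i\Big)-\frac1n\sum\Omega_\omega(z^i).$$

The first lemma produces a slow field which recognizes countably many types of vectors. The maximization in its proof is a variant of the entropy method used in [13].

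LEMMA 4.1. *For $0<\delta<1$ there are sets $A_1,A_2,\ldots\subset P$ and a $12\delta$-slow field $\pi$, whose values $\pi_k(u)=(\pi^j_k(u))_{j\ge0}$ are probability vectors in $\ell_1$, such that*

(a) *each $A_j$ meets the convex hull of every infinite disjointly supported sequence in $P$;*

(b) *$\sum_ku_k(1-\pi^j_k(u))\le\delta$ for $u\in A_j$.*

Proof. Put $N_j=\exp(2^j/\delta)$. Passing to a subsequence in (OS), assume that $\varepsilon_j\le1/(3N_j)$. Let $A_j$ consist of those $u\in P$ for which $\sqrt u$ is within $1/(3N_j)$ of the coordinatewise modulus of an element of $\Gamma_j$. Then

$$\langle\sqrt u,\sqrt v\rangle\le1/N_i\qquad(u\in A_i,\ v\in A_j,\ i<j).\tag{4.2}$$

For disjointly supported $u^i$, the modulus of $\sum a_i\sqrt{u^i}$ is $\sqrt{\sum a_i^2u^i}$. So (a) follows from (OS).

Fix $j$, write $N=N_j$, and let $B$ be the closed convex hull of $\{\sqrt u:u\in A_j\}$ in $\ell_2$. It is weakly compact. For each $u\in P$ put $\xi=\sqrt u$ and choose $b\in B$ maximizing $\sum u_k\log(\xi_k+Nb_k)$. Put

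$$w=\xi+Nb,\qquad h_k(u)=\log(w_k/\xi_k)\ge0.$$

Differentiation along segments of $B$ gives

$$\sum_ku_k\,\frac{\xi_k+Nb'_k}{w_k}\le1\qquad(b'\in B).\tag{4.3}$$

Let $\eta$ and $w'$ be the vectors $\xi$ and $w$ corresponding to another $v\in P$. The Cauchy–Schwarz inequality and (4.3) give

$$\sum u_k\eta_k/\xi_k\le1,\qquad\sum u_kw'_k/w_k\le2.$$

The same holds with $u$ and $v$ interchanged. Since $\min(u_k,v_k)|\log r|\le u_kr+v_k/r$ for $r>0$, the field $h$ is 6-slow. Hence

$$\theta^j_k(u)=\min\{1,\ h_k(u)/\log N\}$$

is $6\delta2^{-j}$-slow.

If $u\in A_j$, then (4.3) with $b'=\xi$ gives $\sum u_kNe^{-h_k(u)}\le1$. As $(\log N-h)_+\le Ne^{-h}$, it follows that

$$\sum u_k(1-\theta^j_k(u))\le\delta2^{-j}.\tag{4.4}$$

If $u\in A_l$ with $l>j$, then $\sum u_kh_k(u)\le N\langle\xi,b\rangle\le1$ by (4.2). In this case

$$\sum u_k\theta^j_k(u)\le\delta2^{-j}.\tag{4.5}$$

Now put $\pi^j_k=\theta^j_k\prod_{i<j}(1-\theta^i_k)$ for $j\ge1$, and give the remaining mass to $j=0$. This is the law of the first success in independent trials with probabilities $\theta^j_k$. Coupling the trials shows that

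$$\|\pi_k(u)-\pi_k(v)\|_1\le2\sum_j|\theta^j_k(u)-\theta^j_k(v)|,$$

so $\pi$ is $12\delta$-slow. Finally, $1-\pi^j_k\le1-\theta^j_k+\sum_{i<j}\theta^i_k$, and (b) follows from (4.4) and (4.5). ∎

By separability, there is a countable subset $\Phi$ of the unit ball of $W'$ such that every unit vector $z\in W$ satisfies $f(z)\ge1/2$ for some $f\in\Phi$. Let $\Sigma$ be the tree of finite sequences in $\Phi$. Write $tf$ for $t$ followed by $f$, and $\Sigma_t$ for the set of extensions of $t$, including $t$ itself.

Fix $M>0$. For a probability measure $m$ on $\Sigma$ and a node $t$ with $m_t>0$, put

$$\lambda_{t,f}(m)=\min\Big\{M,\ \log_+\frac{m(\Sigma_t)}{2m(\Sigma_t\setminus\Sigma_{tf})}\Big\},\qquad\gamma_t(m)=\sum_{f\in\Phi}\lambda_{t,f}(m)f.$$

A coefficient is positive only when $m(\Sigma_{tf})>m(\Sigma_t)/2$, which happens for at most one $f$. In particular, $\|\gamma_t(m)\|\le M$.

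LEMMA 4.2. *For all probability measures $m,m'$ on $\Sigma$,*

$$\sum_t\min(m_t,m'_t)\,\|\gamma_t(m)-\gamma_t(m')\|\le4.$$

Proof. We use the argument of the dyadic maximal inequality. Suppose that each $I_t$ is either $\Sigma_t$ or a set $\Sigma_t\setminus\Sigma_{tf}$. Any two of these sets are nested or disjoint, each lies in only finitely many others, and $t\in I_t$. The nodes with $m'(I_t)>e^rm(I_t)$ are thus covered by disjoint sets $I_t$ satisfying the same inequality. Their $m$-measure is therefore at most $e^{-r}$. Integration over $r>0$ gives

$$\sum_tm_t\log_+\frac{m'(I_t)}{m(I_t)}\le1.\tag{4.6}$$

Take $I_t=\Sigma_t\setminus\Sigma_{tf}$ if $m_t>0$ and $\lambda_{t,f}(m)>0$, and $I_t=\Sigma_t$ if there is no such $f$. When $m_t,m'_t>0$, we have

$$\sum_f\big(\lambda_{t,f}(m)-\lambda_{t,f}(m')\big)_+\le\log_+\frac{m(\Sigma_t)}{m'(\Sigma_t)}+\log_+\frac{m'(I_t)}{m(I_t)}.$$

Multiply by $\min(m_t,m'_t)$ and sum over $t$. Two applications of (4.6) bound the result by 2. Interchanging $m$ and $m'$ and adding proves the lemma. ∎

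LEMMA 4.3. *Let $n>16$ be even and $M=\log(n/16)$. There is a 5-slow field $g$, with values of norm at most $M$ in $W'$, having the following property. The span of every infinite sequence of disjointly supported unit vectors of $W_0$ contains unit vectors $z^1,\dots,z^n$ with $\Delta_g(z^1,\dots,z^n)\ge M/8$.*

Proof. Apply Lemma 4.1 with $\delta=1/(26n^2)$, and put $\rho=13n\delta=1/(2n)$. Identify $\Sigma$ with $\{0,1,2,\dots\}$, the empty sequence corresponding to $0$. Define

$$m(u)=\sum_ku_k\pi_k(u),\qquad g_k(u)=\sum_t\pi^t_k(u)\,\gamma_t(m(u)).$$

Then

$$\|g_k(u)-g_k(v)\|\le\sum_t\min\big(\pi^t_k(u),\pi^t_k(v)\big)\|\gamma_t(m(u))-\gamma_t(m(v))\|+M\|\pi_k(u)-\pi_k(v)\|_1,$$

while

$$\sum_k\min(u_k,v_k)\min\big(\pi^t_k(u),\pi^t_k(v)\big)\le\min\big(m_t(u),m_t(v)\big).$$

By Lemma 4.2, $g$ is slow with constant $4+12\delta M\le5$.

Given the sequence, start with any non-empty $t_1\in\Sigma$. When $t_i$ is known, use Lemma 4.1(a) to choose a convex combination $z^i$ of terms not yet used, with $u^i=|z^i|\in A_{t_i}$. Choose $f_i\in\Phi$ with $f_i(z^i)\ge1/2$, and put $t_{i+1}=t_if_i$.

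Let $z=\frac1n\sum_{i\le n}z^i$, $u=|z|$ and $m=m(u)$. Since $\min(u_k,u^i_k)=u^i_k/n$, Lemma 4.1 gives

$$\sum_ku^i_k\big(1-\pi^{t_i}_k(u)\big)\le\delta+12n\delta\le\rho.\tag{4.7}$$

Thus $m$ is the sum of point masses $(1-\rho)/n$ at $t_1,\dots,t_n$ and a positive measure of mass $\rho$. For $f\ne f_i$ we have $m(\Sigma_{t_if})\le\rho\le m_{t_i}$. Hence $\gamma_{t_i}(m)=\lambda_if_i$ with $\lambda_i\ge0$. For $i\le n/2$,

$$m(\Sigma_{t_i})\ge1/4,\qquad m(\Sigma_{t_i}\setminus\Sigma_{t_{i+1}})\le2/n,$$

so that $\lambda_i=M$. Since $\|g_k(u)-\gamma_{t_i}(m)\|\le2M(1-\pi^{t_i}_k(u))$, inequality (4.7) yields

$$\Omega_g(z)\ge\frac1n\sum_i\big(\lambda_if_i(z^i)-2M\rho\big)\ge\frac M4-2M\rho.$$

On the other hand, $m_{t_i}(u^i)\ge1-\delta>1/2$. So $\gamma_{t_i}(m(u^i))=0$, and $|\Omega_g(z^i)|\le M\delta$ by Lemma 4.1(b). Therefore $\Delta_g(z^1,\dots,z^n)\ge M(1/4-3\rho)\ge M/8$. ∎

Proof of Theorem 4. Put $n_0=16$. For $r=1,2,\dots$ let $c_r=2^{-r}/(n_{r-1}+1)$, and choose an even $n_r>n_{r-1}$ so large that $M_r=\log(n_r/16)$ satisfies

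$$c_rM_r/8\ge r+5+2\sum_{s<r}c_sM_s.$$

Let $g^r$ be the field of Lemma 4.3 for $n_r$. With $e_k\in P$ the point mass at $k$, define

$$\omega_k(u)=\sum_rc_r\big(g^r_k(u)-g^r_k(e_k)\big).$$

The series converges, since slowness gives $\|g^r_k(u)-g^r_k(e_k)\|\le5/u_k$. The field $\omega$ is 5-slow, and $\Omega=\Omega_\omega$ vanishes on each $E_k$. The subtracted terms contribute linear functionals, so $\Delta_\omega=\sum_s c_s\Delta_{g^s}$.

Consider the $n_r$ vectors supplied by Lemma 4.3 for $g^r$. On them $|\Delta_{g^s}|\le2M_s$ for $s<r$, and $|\Delta_{g^s}|\le5(n_r+1)$ for $s>r$ by (4.1). Hence $\Delta_\omega\ge r$. We have proved:

(∗) *$\Delta_\omega$ is unbounded on finite systems of unit vectors from the span of any infinite sequence of disjointly supported unit vectors of $W_0$.*

By (4.1), the formula

$$\|(a,x)\|=|a-\Omega(x)|+\|x\|$$

defines a quasi-norm on $\mathbb R\times W_0$. Let $V$ be the completion, let $e=(1,0)$, and let $q$ be the continuous extension of $(a,x)\mapsto x$.

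The point $(a,x)$ differs by a multiple of $e$ from $(\Omega(x),x)$, whose quasi-norm is $\|x\|$. It follows that $\ker q=\mathbb Re$. Every $w\in W$ is a sum of vectors $x^i\in W_0$ with $\|x^i\|\le2^{2-i}\|w\|$. Lifting them in this way shows that $q$ is onto and open. Since $W$ is separable, so is $V$. The maps $\sigma_k(x)=(0,x)$ satisfy (V2).

Suppose that (V3) fails. Then $q$ is an isomorphism on a subspace containing vectors $y^i$ such that $\|qy^i\|=1$ and $qy^i$ tends to zero in each summand. After passing to a subsequence, there are disjointly supported unit vectors $x^i\in W_0$ with $\|qy^i-x^i\|\le2^{-i}$. Since $q$ is open, there are numbers $a_i$ with $\|y^i-(a_i,x^i)\|=O(2^{-i})$.

For finite real sequences $(b_i)$ we have $\|\sum b_iy^i\|\le c\sum|b_i|$. Estimating the errors in an equivalent $p$-norm, we get

$$\Big\|\sum b_i(a_i,x^i)\Big\|\le c'\sum|b_i|=c'\Big\|\sum b_ix^i\Big\|.$$

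So the linear functional $l$ with $l(x^i)=a_i$ satisfies $|\Omega(x)-l(x)|\le c'\|x\|$ on the span of the $x^i$. Then $|\Delta_\omega|\le2c'$ on that span, contrary to (∗). ∎
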